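# Simple Mechanisms and Revenue Monotonicity for Subadditive Buyers with Latent Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $n$ items to a buyer with a monotone subadditive valuation, in which the value of a set depends only on the buyer's signals about the items in that set. For independent signals, Rubinstein and Weinberg showed that item pricing or grand bundling earns a constant fraction of the optimal revenue. They deduced that revenue is approximately monotone, and asked whether their results survive limited correlation.

We give a tight answer for jointly Gaussian signals whose correlation matrix $\Sigma$ has least eigenvalue bounded below by a positive constant. For *every* such $\Sigma$, the worst-case approximation ratio of the two simple mechanisms and the worst-case revenue non-monotonicity are both $\Theta(\beta(\Sigma))$. Here $\beta(\Sigma)$ is the maximum, over sets $S$ of items and sign changes of the signals, of the average correlation within $S$ times $\ln(e|S|)$.

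The upper bound comes from a theorem about signals that are independent given a Gaussian vector of latent factors, with positive, smooth conditional densities. There both ratios are $O(1+\kappa)$, where $\kappa$ is a variant of Fisher information that counts only the most informative item. This bound does not otherwise depend on the number of items or factors. It extends to any number of independent bidders with bounded valuations, using first-price auctions with entry fees and sequential posted prices.

## 1 Introduction

A seller offers $n$ different items to one buyer, and knows only the distribution $D$ of the buyer's valuation. For a single item, a posted price is optimal [Mye81]. For several items, the optimal mechanism can involve lotteries, and its revenue $\mathrm{Rev}$ can fall when all values rise [HR15]. This has led to the study of two simple alternatives: a price on each item, with best revenue $\mathrm{SRev}$, and one price on the grand bundle, with best revenue $\mathrm{BRev}$.

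When items are independent, the better of the two is within a constant factor of $\mathrm{Rev}$. Babaioff et al. [BILW14] proved this for additive buyers, and Rubinstein and Weinberg [RW15] for subadditive buyers. Under arbitrary correlation the ratio is infinite, already for two items [HN13].

Most markets lie between these extremes. A buyer's income, or her liking for a brand, moves her values for many items at once. Rubinstein and Weinberg asked whether their theorem extends to valuations that are combinatorial and also correlated to a limited degree. We keep their model, in which the buyer has a signal $x_j$ about each item $j$ and her value for $S$ depends only on $(x_j)_{j\in S}$, but we let the signals be correlated.

Suppose first that $x\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$. Values may be arbitrary functions of the signals, so this covers Gaussian copulas with any marginals. Define

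$$
\beta(\Sigma)=\max_{\emptyset\ne S\subseteq[n]}\ \max_{\varepsilon\in\{\pm1\}^S}\ \frac{\ln(e|S|)}{|S|^2}\sum_{j,k\in S}\varepsilon_j\varepsilon_k\Sigma_{jk}. \tag{1}
$$

**Informal Theorem 1.** *Fix any correlation matrix $\Sigma$ whose least eigenvalue is $\Omega(1)$. Over subadditive buyers with signals $N(0,\Sigma)$, the worst ratio $\mathrm{Rev}/\max\{\mathrm{SRev},\mathrm{BRev}\}$ is $\Theta(\beta(\Sigma))$. So is the largest factor by which raising the buyer's values can lower the optimal revenue.*

The lower bound holds for each matrix separately. Under the same eigenvalue assumption, some special cases are:

- *Equal correlations $\rho\ge0$.* Both ratios are $\Theta(1+\rho\ln n)$.
- *Correlations $\rho_k\ge0$ that decrease with the distance $k$ between items.* Both ratios are bounded in $n$ if and only if $\rho_k=O(1/\ln k)$.
- *Largest eigenvalue $\Lambda$.* Both ratios are $O(1+\ln\Lambda)$.

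The upper bound does not need Gaussian signals. Suppose the signals are independent given a hidden standard Gaussian vector $g$. The Fisher information about $g$ is a sum of squared scores, one for each item. Our parameter $\kappa$ (Definition 2.2) replaces the sum by a maximum.

**Informal Theorem 2.** *Suppose the signals are independent given Gaussian latent factors, with positive, smooth conditional densities. Then for a subadditive buyer both ratios are $O(1+\kappa)$, and the linear dependence on $\kappa$ is optimal. For many independent bidders with bounded valuations, the same upper bounds hold, with first-price auctions with entry fees and sequential posted prices as the simple mechanisms.*

For example, let $x_j=\langle a_j,g\rangle+\xi_j$ with logistic noise $\xi_j$ and $\|a_j\|\le1$. Then $\kappa\le1$. The guarantee is therefore constant, even if all items share one factor and together reveal it almost exactly.

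### 1.1 Challenges of Correlated Items

The analysis of [RW15] follows the core-tail decomposition of Li and Yao [LY13]. It uses independence to show that the value of the low items is concentrated and that several high items rarely appear together. A common factor breaks both statements.

One can restore independence by conditioning on $g$. But this bounds $\mathrm{Rev}$ by the revenue of prices that depend on $g$, which the seller does not observe. One can also compare the prior with a product distribution, as is done for Markov random fields [CO21, LPS24]. That requires each signal's conditional law, given all the others, to be within a bounded factor of its marginal law. Every non-diagonal Gaussian violates this requirement. In the one-factor logistic example, the required factor tends to infinity with $n$.

### 1.2 Techniques

**Removing a favorite item.** Let $Z=\min_j v([n]\setminus\{j\})$. Under any correlation, $\mathrm{Rev}\le4\,\mathrm{SRev}+6\,\mathbb E Z$. It remains to compare $\mathbb EZ$ with $\mathrm{BRev}$.

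**Comparing nearby factors.** When $n$ is large, the signal distributions at two nearby factors $g$ and $g'$ can be almost mutually singular. We show that a sample at $g$ can nevertheless usually be cut into two pieces, each of which is part of a sample at $g'$. Moving from $g'$ to $g$ can therefore at most double a subadditive valuation, in a distributional sense. The distance at which this works is about $1/\sqrt\kappa$.

**Isoperimetry.** If the bundle value is likely to be high at $g$, it is thus fairly likely to be high throughout a ball around $g$. A rare set in Gaussian space has a much larger neighborhood. So most of the probability of a high bundle value comes from factors at which a high value is unlikely. At those factors, conditional independence makes a high value of $Z$ much less likely still.

### 1.3 Connection to Approximate Revenue Monotonicity

Rubinstein and Weinberg observed that their approximation theorem bounds non-monotonicity. They also converted a gap between $\mathrm{Rev}$ and $\mathrm{BRev}$ into non-monotonicity. That conversion loses a factor of $n$, and its dominating distribution is perfectly correlated.

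For Gaussian signals with least eigenvalue $\Omega(1)$, we show that the two worst-case ratios agree up to a constant, without changing the signal distribution. One construction gives both lower bounds. We build an additive buyer from whom no mechanism extracts more than an $O(1/\beta)$ fraction of her expected value. We then lower her values so that a menu of bundles extracts a constant fraction of the original expected value.

### 1.4 Discussion, Related Work and Open Problems

The closest earlier work concerns Markov random fields of maximum weighted degree $\Delta$. Cai and Oikonomou [CO21] gave the first guarantees in this model and an $\Omega(\Delta^{1/7})$ lower bound. Livanos, Patton and Singla [LPS24] proved an $O(\Delta)$ ratio for a subadditive buyer. These bounds are infinite for correlated Gaussians. Conversely, we do not claim to recover them for all Markov random fields. Chawla, Malec and Sivan [CMS15] and Bateni et al. [BDHS15] treat unit-demand and additive buyers whose item values are sums of independent features.

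For many bidders with independent items, constant factors are due to Cai and Zhao [CZ17] for XOS valuations and to Cai, Chen and Wu [CCW23] for subadditive valuations. The corresponding monotonicity results are in [Yao17] and [CCW23]. Section 5 builds on the auction of [CCW23].

The scale $1/\ln k$ is familiar from Berman's condition $\rho_k\ln k\to0$, under which the maximum of a stationary Gaussian sequence behaves as in the independent case [Ber64]. We do not use that theorem.

Two questions remain open. Our upper and lower bounds differ by the inverse of the least eigenvalue, so they do not determine the ratios for every nearly singular matrix. Also, our lower bound uses an XOS buyer, and the answer for additive buyers may be smaller.

## 2 Preliminaries

A *valuation* is a monotone subadditive function $v:2^{[n]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. The buyer is quasi-linear and risk-neutral. A mechanism is a menu of pairs $(\pi,p)$, where $\pi$ is a lottery over sets and $p$ is a price. We write $\pi_j$ for the probability that $\pi$ awards item $j$. The buyer picks a utility-maximizing entry, breaking ties in the seller's favor.

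We may assume that the menu contains $(\emptyset,0)$ and that all prices are nonnegative. Indeed, if the infimum of the prices is $-c<0$, then every type has utility at least $c$, and all prices can be raised by $c$.

### 2.1 Subadditive valuations over correlated items

**Definition 2.1.** Let $P$ be the law of signals $x=(x_1,\dots,x_n)$ taking values in standard Borel spaces. A random function $v$ is *subadditive over $P$* if $v(S)=V_S((x_j)_{j\in S})$ for measurable functions $V_S$, and $v$ is a valuation for every $x$. We use the same term for the distribution of $v$.

For a product distribution $P$, this is the model of [RW15].

**Definition 2.2.** A *factor model* draws a standard Gaussian vector $g$ of any finite dimension, and then draws the signals independently. Signal $x_j$ has a density $f_j(\cdot\mid g)$ with respect to a fixed $\sigma$-finite measure. The density is positive, jointly measurable, and continuously differentiable in $g$.

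The *score* of item $j$ in direction $h$ is $\zeta_j=\langle h,\nabla_g\ln f_j(x_j\mid g)\rangle$. The *sensitivity* of the model is

$$
\kappa=\sup_{g}\ \sup_{\|h\|=1}\ \Big(\mathbb E\big[\max_j\zeta_j^4\ \big|\ g\big]\Big)^{1/2}.
$$

**Example 2.3.**

1. Independent items have $\kappa=0$.
2. Let $x_j=F_j(g)+\xi_j$, where $F_j$ is $C^1$ and $L$-Lipschitz. Let the noises be independent, with $C^1$ and $1$-Lipschitz log-densities, as for the logistic law. Then $|\zeta_j|\le L$, so $\kappa\le L^2$.
3. Let $x_j$ take finitely many values, with $\Pr[x_j=k\mid g]\propto c_{jk}e^{\langle a_{jk},g\rangle}$, where $c_{jk}>0$ and $\|a_{jk}\|\le L$. Then $|\zeta_j|\le2L$, so $\kappa\le4L^2$.

### 2.2 Notation

- $D^+$ *dominates* $D$ if they can be coupled so that $v^+(S)\ge v(S)$ for all $S$.
- $\mathrm{Gap}(P)$ is the supremum of $\mathrm{Rev}(D)/\max\{\mathrm{SRev}(D),\mathrm{BRev}(D)\}$ over all $D$ subadditive over $P$.
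- $\mathrm{Mon}(P)$ is the supremum of $\mathrm{Rev}(D)/\mathrm{Rev}(D^+)$ over all $D,D^+$ subadditive over $P$ such that $D^+$ dominates $D$.
- $Z(v)=\min_jv([n]\setminus\{j\})$. The first minimizing index is the *favorite item*.
- $R(v)=\sup_{t\ge0}t\Pr[v([n])\ge t]$. If $v\sim D$, then $R(v)=\mathrm{BRev}(D)$.
- $K=38+702\kappa$.

Both suprema range over instances with positive, finite denominators, and both are at least $1$.

Let $\phi$ be the standard normal density and $\bar\Phi$ its upper tail. For $z>0$ and $r\ge0$,

$$
\tfrac13e^{-z^2}\le\bar\Phi(z)\le\frac1{2z^2},\qquad \bar\Phi(z+r)\le e^{-zr}\bar\Phi(z). \tag{2}
$$

These follow, in order, from $(z+u)^2\le2z^2+2u^2$, from Chebyshev's inequality, and from $\phi(u+r)\le e^{-zr}\phi(u)$ for $u\ge z$. We also use Gaussian isoperimetry.

**Theorem 2.4** ([ST74, Bor75]). *Let $g$ be standard Gaussian and let $E$ be a Borel set with $\Pr[g\in E]=\bar\Phi(a)$. For $r>0$, the open $r$-neighborhood of $E$ has probability at least $\bar\Phi(a-r)$.*

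## 3 Main Result: Simple Mechanisms for Factor Models

**Theorem 3.1.** *Let $D^+$ be subadditive over a factor model of sensitivity $\kappa<\infty$. Let $D$ be any distribution of valuations that $D^+$ dominates, such as $D^+$ itself. Then*

$$
\mathrm{Rev}(D)\le4\,\mathrm{SRev}(D^+)+6K\,\mathrm{BRev}(D^+).
$$

*In particular, $\mathrm{Gap}$ and $\mathrm{Mon}$ are at most $4+6K$.*

**Proof outline.** Section 3.1 reduces the theorem to a bound on $\mathbb EZ(v^+)$. Section 3.2 compares bundle values at nearby factors. Section 3.3 combines that comparison with isoperimetry to bound $\mathbb EZ(v^+)$.

### 3.1 Removing a favorite item

The next lemma plays the role of the approximate marginal mechanism lemmas of [RW15, LPS24], and rests on the same idea of halving prices. The split into favorite and non-favorite items follows [CMS15, CDW16]. Our version holds type by type and keeps track of allocation probabilities, as Section 5 requires.

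**Lemma 3.2.** *For every menu there are nondecreasing functions $t_j:(0,1)\to[0,\infty]$ with the following property. If $(\pi,p)$ is an optimal entry for a valuation $v$, then for every item $j$,*

$$
p\le2\,\mathbb E_{S\sim\pi}\,v(S\setminus\{j\})+2\int_0^{\pi_j}t_j(z)\,\mathbf 1[v(\{j\})\ge t_j(z)]\,dz,
$$

*where $\infty\cdot0=0$.*

*Proof.* Fix $j$. For $s\ge0$, let $u(s)$ be the supremum of $s\pi'_j-p'$ over the menu. This function is convex, has slopes in $[0,1]$, and vanishes at $0$. Let $u'$ be its right derivative, and put $b(z)=\inf\{s\ge0:u'(s)\ge z\}$. Then

$$
u(s)=\int_0^1(s-b(z))_+\,dz.
$$

Set $t_j=b/2$, and write $\alpha=\pi_j$, $y=v(\{j\})$ and $\delta=\mathbb E_{S\sim\pi}v(S\setminus\{j\})$.

We first bound $p$ from below. For $z_0<\alpha$, the number $s=b(z_0)$ is finite, because $u(s')\ge\alpha s'-p$ for all $s'$. Hence $p\ge z_0s-u(s)=\int_0^{z_0}b$. Letting $z_0\uparrow\alpha$ gives $p\ge\int_0^\alpha b$.

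Next we bound $p$ from above. By monotonicity, the buyer's utility is at least $u(y)$. By subadditivity, her value for $\pi$ is at most $\delta+\alpha y$. Therefore

$$
p\le\delta+\alpha y-u(y)\le\delta+\int_0^\alpha\min\{y,b(z)\}\,dz.
$$

Subtracting the lower bound from twice the upper bound gives

$$
p\le2\delta+\int_0^\alpha\big(2\min\{y,b(z)\}-b(z)\big)\,dz.
$$

The integrand is at most $b(z)$, and it is negative when $y<b(z)/2$. ∎

**Corollary 3.3.** *For any distributions of valuations such that $D^+$ dominates $D$,*

$$
\mathrm{Rev}(D)\le4\,\mathrm{SRev}(D^+)+6\,\mathbb EZ(v^+).
$$

*Proof.* Couple $v\le v^+$. Let $J$ be the favorite item of $v^+$, and let $Z=Z(v^+)$. For any menu, Lemma 3.2 with $j=J$ bounds the payment of $v$ by

$$
2Z+2\int_0^1Y(z)\,dz,\qquad Y(z)=t_J(z)\,\mathbf 1[v^+(\{J\})\ge t_J(z)].
$$

Fix $z$ and offer $v^+$ the item prices $t_j(z)/2$. If $Y(z)>2Z$, then buying $J$ alone gives utility at least $Y(z)/2>Z$, while any set without $J$ gives at most $Z$. In that case she buys $J$ and pays at least $Y(z)/2$. Thus $\mathbb EY(z)\le2\,\mathrm{SRev}(D^+)+2\,\mathbb EZ$ for every $z$. ∎

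### 3.2 Nearby factors

For the rest of this section, $v$ is subadditive over a factor model and $U=v([n])$. Define

$$
\delta(g,g')=\sum_j\int\big(f_j(x\mid g)-2f_j(x\mid g')\big)_+\,dx.
$$

**Lemma 3.4.** *For all $g,g'$ and $t\ge0$,*

$$
\Pr[U>2t\mid g]\le2\Pr[U>t\mid g']+\delta(g,g').
$$

*Proof.* Write $f_j$ and $\tilde f_j$ for the densities at $g$ and $g'$. Draw $x$ at $g$. Independently for each $j$, color item $j$ red with probability $\min\{1/2,\tilde f_j(x_j)/f_j(x_j)\}$, blue with the same probability, and otherwise leave it uncolored. The expected number of uncolored items is $\delta(g,g')$.

On the event that $j$ is red, $x_j$ has sub-density $\min\{f_j/2,\tilde f_j\}\le\tilde f_j$. Set $x'_j=x_j$ for red items. For every other item, draw $x'_j$ independently with density proportional to $\tilde f_j-\min\{f_j/2,\tilde f_j\}$.

Then $x'$ has the law of the signals at $g'$, and it agrees with $x$ on the red set. So the red set has value greater than $t$ with probability at most $\Pr[U>t\mid g']$. The same holds for the blue set. If all items are colored and $U>2t$, then by subadditivity one of the two sets has value greater than $t$. ∎

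**Lemma 3.5.** *If $r=\|g-g'\|$ satisfies $10\kappa^2r^4\le1$, then $\delta(g,g')\le5\kappa^2r^4$.*

*Proof.* Assume $r>0$, and put $h=(g'-g)/r$ and $\alpha=(\ln2)/r$. Let $f_{j,s}$ and $\zeta_{j,s}$ be the density and score at $g+sh$. Differentiating $e^{\alpha s}f_{j,s}$ gives

$$
f_{j,0}-2f_{j,r}=-\int_0^re^{\alpha s}(\alpha+\zeta_{j,s})f_{j,s}\,ds\le2\int_0^r(|\zeta_{j,s}|-\alpha)_+\,f_{j,s}\,ds. \tag{3}
$$

Condition on the factor $g+sh$. For $u\ge\alpha$, Markov's inequality gives

$$
\Pr[\max_j|\zeta_{j,s}|>u]\le\frac{\kappa^2}{u^4}\le\frac1{10\ln^42}<\frac12.
$$

The scores are independent, so

$$
\sum_j\Pr[|\zeta_{j,s}|>u]\le-\ln\Pr[\max_j|\zeta_{j,s}|\le u]\le\frac{2\kappa^2}{u^4}.
$$

Integrating over $u\ge\alpha$ yields $\sum_j\mathbb E(|\zeta_{j,s}|-\alpha)_+\le2\kappa^2/(3\alpha^3)$. By (3),

$$
\delta(g,g')\le\frac{4\kappa^2r^4}{3\ln^32}\le5\kappa^2r^4. \qquad∎
$$

### 3.3 The non-favorite items

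At a fixed factor we use a stopping argument in the style of Hoffmann-Jørgensen [HJ74].

**Lemma 3.6.** *For all $g$ and $t\ge0$, $\ \Pr[Z(v)>4t\mid g]\le\Pr[U>2t\mid g]^2$.*

*Proof.* Let $E_j$ be the event that $j$ is the first index with $v(\{1,\dots,j\})>2t$. These events partition $\{U>2t\}$, and $E_j$ depends only on $x_1,\dots,x_j$.

If $Z(v)>4t$, then some $E_j$ occurs, and subadditivity forces $v(\{j+1,\dots,n\})>2t$. Given $g$, this last event is independent of $E_j$ and has probability at most $\Pr[U>2t\mid g]$. Now sum over $j$. ∎

**Proposition 3.7.** *If $v$ is subadditive over a factor model of sensitivity at most $\kappa$, then $\mathbb EZ(v)\le K\cdot R(v)$.*

*Proof.* Write $R=R(v)$. We may assume $0<R<\infty$. We may also assume $\kappa>0$, since the case $\kappa=0$ follows by taking a limit. For $\ell>0$, put $t=Re^\ell$ and

$$
\varphi(g)=\Pr[U>t\mid g],\qquad\psi(g)=\Pr[U>2t\mid g].
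$$

Then $\mathbb E\psi\le\mathbb E\varphi\le e^{-\ell}$. We claim that

$$
\mathbb E\psi^2\le e^{-\ell}\min\Big\{1,\ 24e^{-\ell/2}+\frac{7680\kappa^2}{\ell^2}\Big\}. \tag{4}
$$

The bound $e^{-\ell}$ holds because $\psi\le1$. For the other bound, write

$$
\mathbb E\psi^2=\int_0^12\eta\Pr[\psi>\eta]\,d\eta.
$$

By Markov's inequality, the range $\eta<12e^{-\ell/2}$ contributes at most $24e^{-3\ell/2}$.

Now let $12e^{-\ell/2}\le\eta<1$, and define $r$ by $\eta=10\kappa^2r^4$. If $\psi(g)>\eta$ and $\|g'-g\|\le r$, then Lemmas 3.4 and 3.5 give $\varphi(g')>\eta/4$. So the $r$-neighborhood of $\{\psi>\eta\}$ has probability at most $4e^{-\ell}/\eta$.

This number is at most $e^{-\ell/2}/3$. By (2), it equals $\bar\Phi(z)$ for some $z\ge\sqrt{\ell/2}$. Theorem 2.4 and (2) now give

$$
\Pr[\psi>\eta]\le\bar\Phi(z+r)\le\frac{4e^{-\ell}}{\eta}\,e^{-r\sqrt{\ell/2}}.
$$

This range of $\eta$ therefore contributes at most

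$$
8e^{-\ell}\int_0^\infty e^{-r\sqrt{\ell/2}}\,40\kappa^2r^3\,dr=\frac{7680\kappa^2}{\ell^2}e^{-\ell},
$$

which proves (4).

Finally, $\mathbb EZ(v)=4\int_0^\infty\Pr[Z(v)>4t]\,dt$. The range $t\le R$ contributes at most $4R$. On the rest, substitute $t=Re^\ell$ and apply Lemma 3.6 and (4):

$$
\frac{\mathbb EZ(v)}{4R}\le1+\int_0^\infty\min\{1,24e^{-\ell/2}\}\,d\ell+\int_0^\infty\min\Big\{1,\frac{7680\kappa^2}{\ell^2}\Big\}\,d\ell.
$$

The right side equals $3+2\ln24+2\sqrt{7680}\,\kappa$, which is at most $K/4$. ∎

Theorem 3.1 follows from Corollary 3.3 and Proposition 3.7.

## 4 Simple Auctions and Revenue Monotonicity for Gaussian Signals

Write $\mathrm{Gap}(\Sigma)$ and $\mathrm{Mon}(\Sigma)$ for the two ratios when $x\sim N(0,\Sigma)$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every correlation matrix $\Sigma$ with least eigenvalue $\lambda>0$, both $\mathrm{Gap}(\Sigma)$ and $\mathrm{Mon}(\Sigma)$ lie in the interval*

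$$
\big[\,c\,\beta(\Sigma),\ C\,\beta(\Sigma)/\lambda\,\big].
$$

### 4.1 Loadings and the upper bound

Let $\theta$ be a standard normal variable that is jointly Gaussian with $x$. Its *loadings* are $s_j=\mathrm{Cov}(x_j,\theta)$. Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be their absolute values in sorted order.

**Lemma 4.2.** *Every such $\theta$ satisfies $s_{(m)}^2\ln(em)\le\beta(\Sigma)$ for all $m$. For some $\theta$ and $m$, we have $s_{(m)}^2\ln(em)\ge\beta(\Sigma)/4$.*

*Proof.* The expression maximized in (1) is $\ln(e|S|)\,\mathrm{Var}(\bar x)$, where $\bar x=|S|^{-1}\sum_{j\in S}\varepsilon_jx_j$.

For the first claim, take $S$ to be the $m$ items with the largest absolute loadings, and take $\varepsilon$ to be their signs. Then $s_{(m)}\le\mathrm{Cov}(\bar x,\theta)\le\sqrt{\mathrm{Var}(\bar x)}$.

For the second, take $S$ and $\varepsilon$ attaining (1). Put $N=|S|$, $\theta=\bar x/\sqrt{\mathrm{Var}(\bar x)}$ and $b=\max_ms_{(m)}^2\ln(em)$. Since $\ln(em)/m$ decreases in $m$,

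$$
\sqrt{\mathrm{Var}(\bar x)}\le\frac1N\sum_{m\le N}s_{(m)}\le\sqrt{\frac b{\ln(eN)}}\cdot\frac1N\sum_{m\le N}\sqrt{\frac Nm}\le2\sqrt{\frac b{\ln(eN)}}.
$$

Hence $\beta(\Sigma)\le4b$. ∎

**Lemma 4.3.** *The law $N(0,\Sigma)$ arises from a factor model with $\kappa\le5\beta(\Sigma)/\lambda$.*

*Proof.* Write $x=Ag+\sqrt\lambda\,\xi$, where $A=(\Sigma-\lambda I)^{1/2}$ and $g,\xi$ are independent standard Gaussians. The score in direction $h$ is $\zeta_j=s_j\xi_j/\sqrt\lambda$, where the $s_j$ are the loadings of $\theta=\langle g,h\rangle$.

Sort the items by $|s_j|$. Lemma 4.2 gives

$$
\max_j\zeta_j^2\le\frac{\beta(\Sigma)}{\lambda}\,T,\qquad T=\max_m\frac{\xi_m^2}{\ln(em)}.
$$

For $u\ge4$ we have $\Pr[T>u]\le\sum_m(em)^{-u/2}\le2e^{-u/2}$. Therefore $\mathbb ET^2\le16+\int_4^\infty4ue^{-u/2}\,du<25$. ∎

Since $\beta(\Sigma)\ge1\ge\lambda$, Theorem 3.1 gives the upper bounds in Theorem 4.1.

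### 4.2 A pair of valuations with a large revenue gap

**Proposition 4.4.** *There is an absolute constant $C_0$ such that the following holds. Suppose that some $\theta$ has $m$ nonzero loadings with $(1-s_j^2)/s_j^2\le1/\nu$, where $0<\nu\le\ln m$ and $\nu\ln m\ge C_0$. Then $\mathrm{Gap}(\Sigma)$ and $\mathrm{Mon}(\Sigma)$ are $\Omega(\nu\ln m)$.*

Call these items $1,\dots,m$. All other items will be worthless. Write $x_j/s_j=\theta+\eta_j$. The vector $\eta$ is centered Gaussian and independent of $\theta$, with variances $\sigma_j^2\le1/\nu$. Its coordinates may be correlated in any way.

Define $L>0$ by $(eL)^2=(\nu\ln m)/14$. By choosing $C_0$ large, we may assume that $L$ and $m$ exceed any fixed constants. Put

$$
X_\theta(\tau)=e^{\tau\theta-\tau^2/2},\qquad M_j(\tau)=e^{\tau\eta_j-\tau^2\sigma_j^2/2},\qquad w_j=\int_L^{eL}X_\theta(\tau)M_j(\tau)\,\frac{d\tau}\tau.
$$

The weight $w_j$ is a function of $x_j$ alone, and $\mathbb Ew_j=1$. We will repeatedly use the identity

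$$
X_\theta(\tau)\phi(\theta)=\phi(\theta-\tau). \tag{5}
$$

Let $D^+$ be the law of the additive valuation $w(T)=\sum_{j\in T\cap[m]}w_j$, and let $W=w([m])$.

**Lemma 4.5.** $\mathrm{Rev}(D^+)\le22m/L^2$.

*Proof.* Fix a menu, and let $u(w)$ be the supremum of the utilities it offers to an additive buyer with weights $w\ge0$. The function $u$ is convex, nondecreasing and $1$-Lipschitz in $\ell_1$, and $u(0)=0$.

If type $w$ pays $p$, her entry gives type $2w$ utility $2u(w)+p$. So the revenue is at most

$$
\mathbb Eu(2w)-2\,\mathbb Eu(w).
$$

We show that this difference is small. The reason is that a slightly larger $\theta$ is about half as likely and essentially doubles $w$.

Put $F(\theta)=\mathbb E[u(2w)\mid\theta]$ and $G(\theta)=\mathbb E[u(w)\mid\theta]$. For $\theta\ge L/2$, define

$$
\theta'=\sqrt{\theta^2+2\ln2},\qquad\gamma=\theta'/\theta\in[1,\,1+3/L^2].
$$

A direct calculation gives

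$$
X_{\theta'}(\gamma\tau)=2X_\theta(\tau)\,2^{-(\tau-\theta)^2/\theta^2},\qquad2\phi(\theta')\,d\theta'=\gamma^{-1}\phi(\theta)\,d\theta. \tag{6}
$$

At factor $\theta'$, restrict the integral defining $w_j$ to $[\gamma L,eL]$ and rescale. This shows that $w_j$ is at least

$$
\int_L^{eL/\gamma}X_{\theta'}(\gamma\tau)M_j(\gamma\tau)\,\frac{d\tau}\tau.
$$

The vector $\gamma\eta$ has the same law as $\eta+\sqrt{\gamma^2-1}\,\tilde\eta$, where $\tilde\eta$ is an independent copy of $\eta$. After this substitution, averaging over $\tilde\eta$ turns every $M_j(\gamma\tau)$ into $M_j(\tau)$. (This is the simplest case of Kahane's comparison argument [Kah85].) Monotonicity, Jensen's inequality and (6) give $G(\theta')\ge\mathbb E_\eta u(\hat w)$, where

$$
\hat w_j=2\int_L^{eL/\gamma}X_\theta(\tau)\,2^{-(\tau-\theta)^2/\theta^2}M_j(\tau)\,\frac{d\tau}\tau.
$$

Compare $\hat w$ with the vector $2w$ at factor $\theta$. The Lipschitz property and $1-2^{-a}\le a\ln2$ give $G(\theta')\ge F(\theta)-2m\,\mathrm{err}(\theta)$, where

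$$
\mathrm{err}(\theta)=\int_L^{eL}X_\theta(\tau)\Big(\mathbf 1\big[\tau>Le^{1-3/L^2}\big]+\frac{3(\tau-\theta)^2}{L^2}\Big)\frac{d\tau}\tau.
$$

By (5), $\int\mathrm{err}(\theta)\phi(\theta)\,d\theta\le6/L^2$. The second identity in (6) now yields

$$
2\,\mathbb Eu(w)\ge\int_{L/2}^\infty\gamma^{-1}G(\theta')\phi(\theta)\,d\theta\ge\Big(1-\frac3{L^2}\Big)\int_{L/2}^\infty F\phi\,d\theta-\frac{12m}{L^2}.
$$

Finally, $F(\theta)\le2m\int_L^{eL}X_\theta(\tau)\,d\tau/\tau$. By (5) and (2),

$$
\int_{\mathbb R}F\phi\,d\theta\le2m,\qquad\int_{-\infty}^{L/2}F\phi\,d\theta\le2m\bar\Phi(L/2)\le\frac{4m}{L^2}.
$$

Combining these bounds gives $\mathbb Eu(2w)-2\,\mathbb Eu(w)\le(4+6+12)m/L^2$. ∎

We now lower the buyer's values. As in the lower bounds of [BCKW10, HN13], the seller will offer bundles with small overlaps at geometrically increasing prices.

**Lemma 4.6.** *There is an XOS valuation $v\le w$, subadditive over $N(0,\Sigma)$, whose law $D$ has $\mathrm{Rev}(D)\ge m/160$.*

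*Proof.* Let $\bar w=\int_L^{eL}X_\theta(\tau)\,d\tau/\tau$, which equals $\mathbb E[w_j\mid\theta]$. Consider the event

$$
\mathcal E=\Big\{0\le\theta\le4L,\quad W\ge m\bar w/10,\quad\max_jw_j\le\sqrt m\,\bar w\Big\}.
$$

We bound the part of $\mathbb EW=m$ that each condition excludes. By (5), the first excludes at most $2m\bar\Phi(L)\le m/L^2$. The second excludes at most $m/10$.

For the third, note that given $\theta$, the ratio $w_j/\bar w$ is an average of the variables $M_j(\tau)$. For $q\ge1$ this gives

$$
\mathbb E[(w_j/\bar w)^q\mid\theta]\le e^{q(q-1)(eL)^2/(2\nu)}=m^{q(q-1)/28}.
$$

With $q=4$, the third condition fails with conditional probability at most $m^{-4/7}$. With $q=2$, we get $\mathbb E[W^2\mid\theta]^{1/2}\le m^{1+1/28}\bar w$. By Cauchy–Schwarz, the third condition excludes at most $m^{3/4}$. Altogether, $\mathbb E[W\mathbf 1_{\mathcal E}]\ge m/2$.

On $\mathcal E$ we have $e^{-4L^2}\le\bar w\le e^{8L^2}$ and $m/10\le W/\bar w\le m^{3/2}$. So the integer $k$ with

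$$
5\cdot2^k\le W<10\cdot2^k \tag{7}
$$

lies in a fixed set $\mathcal K$ of size $O(L^2+\ln m)=O(\ln^2m)$.

For each $k\in\mathcal K$, independently form a set $B_k\subseteq[m]$ that contains each item independently with probability $1/4$. Call $w$ *balanced* if

$$
w(B_k)\ge W/5\quad\text{and}\quad w(B_k\cap B_l)\le W/15\qquad\text{for all }k\ne l\text{ in }\mathcal K.
$$

These quantities have means $W/4$ and $W/16$. On $\mathcal E$, their variances are at most $\sum_jw_j^2\le10W^2/\sqrt m$. By Chebyshev's inequality, a fixed outcome in $\mathcal E$ is unbalanced with probability $O(\ln^4m/\sqrt m)\le1/2$. We can therefore fix the sets so that

$$
\mathbb E\big[W\,\mathbf 1[\mathcal E\text{ holds and }w\text{ is balanced}]\big]\ge m/4.
$$

Define

$$
v(T)=\max_{k\in\mathcal K}\ \min\{2^k,\ w(T\cap B_k)\}.
$$

This is a maximum of budget-additive functions, so it is XOS. It is at most $w(T)$, and it depends only on the signals of items in $T$.

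Offer each $B_k$ at price $2^k/4$. Take a balanced outcome in $\mathcal E$, and let $k$ satisfy (7). Then $v(B_k)\ge2^k$, so buying $B_k$ gives utility at least $\frac34 2^k$. For $l<k$,

$$
v(B_l)\le\max\{2^l,\,W/15\}<\tfrac23\,2^k.
$$

The buyer therefore chooses some $B_l$ with $l\ge k$, and pays at least $2^k/4\ge W/40$. ∎

*Proof of Proposition 4.4.* The two lemmas give $\mathrm{Rev}(D)/\mathrm{Rev}(D^+)\ge L^2/3520=\Omega(\nu\ln m)$. This bounds $\mathrm{Mon}(\Sigma)$.

Under item prices, a buyer from $D$ takes item $j$ only if its price is at most $v(\{j\})\le w_j$. Since $D^+$ is additive, it follows that $\mathrm{SRev}(D)\le\mathrm{SRev}(D^+)$. Also $\mathrm{BRev}(D)\le\mathrm{BRev}(D^+)$. Both are at most $\mathrm{Rev}(D^+)$, so the same bound holds for $\mathrm{Gap}(\Sigma)$. ∎

*Proof of the lower bounds in Theorem 4.1.* Take $\theta$ and $m$ from the second part of Lemma 4.2, and let $\nu=s_{(m)}^2\le1$. Then $\nu\ln m\ge\beta(\Sigma)/4-1$. If $\beta(\Sigma)$ exceeds a large constant, Proposition 4.4 applies. Otherwise the claim holds because both ratios are at least $1$. ∎

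### 4.3 Examples

**Corollary 4.7.** *Let $n\ge2$.*

1. *If all off-diagonal entries equal $\rho\in[0,1)$ and $\rho/(1-\rho)\le\ln n$, then both ratios are $\Theta\big(1+\frac{\rho}{1-\rho}\ln n\big)$.*
2. *If $\Sigma_{jk}=\rho_{|j-k|}$ with $\rho_1\ge\rho_2\ge\dots\ge0$ and $\lambda=\Omega(1)$, then both ratios are $\Theta\big(1+\max_{1\le k<n}\rho_k\ln(ek)\big)$.*
3. *If $\Sigma$ has extreme eigenvalues $0<\lambda\le\Lambda$, then both ratios are $O(\ln(e\Lambda)/\lambda)$.*

*Proof.* For part 1, write $x_j=\sqrt\rho\,\theta+\sqrt{1-\rho}\,\xi_j$ and let $\nu=\rho/(1-\rho)$. The calculation in Lemma 4.3 gives $\kappa\le5\nu\ln(en)$. The lower bound is Proposition 4.4 with $m=n$, or is trivial if $\nu\ln n<C_0$.

For part 2, let $b$ be the maximum in the statement. Taking $S$ to be an interval gives $\beta\ge\max\{1,b\}$. Conversely, $\ln(eN)/\ln(ek)\le1+\ln(N/k)$ for $k\le N$. So a row of a principal $N\times N$ submatrix sums to at most

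$$
1+\sum_{k\le N}\frac{2b}{\ln(ek)}\le1+\frac{4bN}{\ln(eN)}.
$$

Thus $\beta\le1+4b$.

For part 3, a signed average of $N$ signals has variance at most $\min\{1,\Lambda/N\}$. Hence $\beta\le\ln(e\Lambda)$. ∎

Part 1 with $\rho=1/2$ shows that the linear dependence on $\kappa$ in Theorem 3.1 is optimal. With $\rho$ close to $1$ and $n$ large, it shows that the factor $1/\lambda$ in Theorem 4.1 cannot be improved in general.

## 5 Simple Mechanisms for Many Bidders

### 5.1 Notation and statement

Each item can now go to at most one of several bidders. The bidders are independent of one another, so each has her own factors. $\mathrm{Rev}$ denotes the optimal revenue of a Bayesian incentive compatible, interim individually rational mechanism. We assume that all values are at most some finite $H$, which does not enter the guarantee.

We use two mechanisms, defined in Section 5.2. Let $\mathrm{PRev}$ be the best revenue of a sequential pricing. For a given equilibrium of the simultaneous first-price auction, let $\mathrm{ERev}$ be the revenue after the best entry fees are added.

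**Theorem 5.1.** *Let $D^+=\times_iD_i^+$, where each $D_i^+$ has bounded values and is subadditive over a factor model of sensitivity at most $\kappa$. Let $D=\times_iD_i$, where $D_i$ is any distribution of valuations dominated by $D_i^+$. For every bid increment $\epsilon>0$ and every Bayes–Nash equilibrium of the first-price auction under $D^+$,*

$$
\mathrm{Rev}(D)\le8K\,\mathrm{ERev}(D^+)+18K\,\mathrm{PRev}(D^+)+4n\epsilon.
$$

*Consequently, $\mathrm{Rev}(D)\le26K\,\mathrm{Rev}(D^+)$.*

### 5.2 The mechanisms

**Sequential pricing.** Bidders arrive in a fixed order, and each may buy at most one unsold item at posted prices. The prices may be random, and may depend on the bidder and on the set of unsold items.

**First-price auctions.** On each item, a bidder abstains or bids a multiple of $\epsilon$ between $0$ and $\bar b$, where $\bar b$ is the least multiple exceeding $H$. The highest bidder wins and pays her bid. Ties are broken uniformly and independently across items. A Bayesian game with finite action sets, bounded payoffs and independent types has an equilibrium [MW85], so this auction has one. Nobody bids $\bar b$ in equilibrium, because abstaining on that item is strictly better.

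Fix an equilibrium. Let $P_j$ be the expected revenue from item $j$. Let $\mu_i(S)$ be the largest interim utility that bidder $i$ can get by bidding only on items in $S$. This function is monotone and depends only on her signals in $S$. It is also subadditive: splitting a bid vector between two disjoint sets preserves the total payment and does not lower the total value. Thus $\mu_i$ is subadditive over bidder $i$'s factor model.

**Entry fees.** We add fees as in [DFLSV20, CCW23]. Along with her bids, bidder $i$ accepts or declines a fee $e_i$, and a fair coin decides whether the fee is enforced. If it is enforced, an accepting bidder pays it, while a declining bidder receives and pays nothing. All bids compete as before.

Bids that gave interim utility $u$ now give $u-e_i/2$ on accepting and $u/2$ on declining. The original bids therefore remain an equilibrium, with bidder $i$ accepting when $\mu_i([n])\ge e_i$. Optimizing the fees gives

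$$
\mathrm{ERev}(D^+)\ge\frac12\sum_jP_j+\frac12\sum_iR(\mu_i). \tag{8}
$$

### 5.3 Proof of Theorem 5.1

**Step 1: An upper bound on revenue.** Fix a mechanism for $D$. Let $S_i$ be bidder $i$'s allocation, and let $\pi_{ij}(v_i)$ be her interim probability of getting item $j$. Couple $v_i\le v_i^+$ independently across bidders, and let $J_i$ be the favorite item of $\mu_i$.

Apply Lemma 3.2 to each bidder's interim menu with $j=J_i$, and call the resulting thresholds $t_{ij}$. The revenue is at most

$$
2\,\mathbb E\sum_iv_i^+(S_i\setminus\{J_i\})+2\sum_jQ_j, \tag{9}
$$

where

$$
Q_j=\sum_i\int_0^1t_{ij}(z)q_{ij}(z)\,dz,\qquad q_{ij}(z)=\Pr\big[J_i=j,\ v_i^+(\{j\})\ge t_{ij}(z),\ \pi_{ij}(v_i)>z\big].
$$

Each item is allocated at most once, so

$$
\sum_i\int_0^1q_{ij}(z)\,dz\le1. \tag{10}
$$

**Step 2: The non-favorite items.** We use the deviation of Feldman et al. [FFGL13]. Fix a bidder $i$, her type, and a set $S$. Let $b_j$ be the highest competing bid on item $j$, or $0$ if there is none, and let $b'$ be an independent copy of the vector $b$.

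By bidding $b'_j+\epsilon$ on each $j\in S$, she wins at least $\{j\in S:b'_j\ge b_j\}$. This set has the same law as $\{j\in S:b_j\ge b'_j\}$, and the two sets cover $S$. By subadditivity,

$$
\mu_i(S)\ge\tfrac12v_i^+(S)-\sum_{j\in S}(P_j+\epsilon).
$$

Take $S=S_i\setminus\{J_i\}$, for which $\mu_i(S)\le Z(\mu_i)$, and sum over bidders. The sets $S_i$ are disjoint, so Proposition 3.7 and (8) give

$$
\mathbb E\sum_iv_i^+(S_i\setminus\{J_i\})\le2K\sum_iR(\mu_i)+2\sum_jP_j+2n\epsilon\le4K\,\mathrm{ERev}(D^+)+2n\epsilon. \tag{11}
$$

**Step 3: The favorite items.** We construct a sequential pricing and account separately for sold and unsold items, as in [FGL15].

When bidder $i$ arrives, let $A_i$ be the set of unsold items, and draw a fresh uniform $z_i\in(0,1)$. Define base prices and a surplus function by

$$
c_{ij}=\tfrac12\max\{t_{ij}(z_i),\,Q_j/2\},\qquad\hat v_i(S)=\max_{j\in S\cap A_i}\big(v_i^+(\{j\})-c_{ij}\big)_+,
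$$

where an empty maximum is $0$. Given $(A_i,z_i)$, the function $\hat v_i$ is subadditive over bidder $i$'s factor model. Choose a markup $d$ that maximizes $d\Pr[\hat v_i([n])\ge d\mid A_i,z_i]$. With probability $1/2$ post the prices $c_{ij}$, and otherwise post $c_{ij}+d$.

Let $\Pi$ be the expected revenue. Every price of item $j$ is at least $Q_j/4$, so

$$
\sum_j\Pr[j\text{ is sold}]\,Q_j\le4\Pi. \tag{12}
$$

Write $J=J_i$, and define

$$
Y_i=t_{iJ}(z_i)\,\mathbf 1\big[J\in A_i,\ \ v_i^+(\{J\})\ge t_{iJ}(z_i)\ge Q_J/2\big].
$$

Suppose $Y_i>0$. At base prices, item $J$ costs $Y_i/2$ and gives surplus at least $Y_i/2$. Either the bidder buys it, or another item gives at least as much surplus, in which case $Z(\hat v_i)\ge Y_i/2$.

By Proposition 3.7, applied given $(A_i,z_i)$, the expectation of $Z(\hat v_i)$ is at most $K$ times her expected payment at the marked-up prices. Each price vector is posted with probability $1/2$, so $\sum_i\mathbb EY_i\le4K\Pi$.

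On the other hand, $A_i$ is independent of $z_i$ and of bidder $i$'s type, and it contains every item that is never sold. By (10), thresholds below $Q_j/2$ contribute at most $Q_j/2$ to $Q_j$. Hence

$$
\sum_i\mathbb EY_i\ge\frac12\sum_j\Pr[j\text{ is never sold}]\,Q_j.
$$

Together with (12), this gives

$$
\sum_jQ_j\le(4+8K)\Pi\le9K\,\mathrm{PRev}(D^+). \tag{13}
$$

Substituting (11) and (13) into (9) proves the first claim. By the revelation principle, $\mathrm{ERev}(D^+)$ and $\mathrm{PRev}(D^+)$ are both at most $\mathrm{Rev}(D^+)$. Letting $\epsilon\to0$ proves the second claim. ∎
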